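# Degrees of freedom as an observable complexity for regularized problems with convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Regularized Empirical Risk Minimizers (RERM) in regression, with a convex Lipschitz loss and a convex penalty. Their known guarantees depend on a complexity fixed point that the statistician does not know. We show that it can be replaced by the observed degrees of freedom $\mathrm{df}=\sum_i\partial\hat f(X_i)/\partial Y_i$. With probability $1-e^{-x}$, the excess risk at the design points is at most of order $\lambda\phi(f^*)+(\mathrm{df}+x)/N$. This holds for every such loss, penalty and design, with no logarithmic factor. It covers noise with a positive isoperimetric constant and, in a local form, Cauchy noise. The proof rests on a deterministic volume inequality, valid for all coercive convex losses, which also gives reverse bounds. We deduce rules for choosing $\lambda$ without sample splitting, and treat the elastic net and kernel methods.

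**Keywords:** regularized learning, Lipschitz losses, degrees of freedom, Stein's formula, elastic net, kernel methods.

## 1. Introduction

Computing a regularized estimator only requires a loss $\rho$, a class $F$, a penalty $\phi$ and a number $\lambda$:
$$\hat f\in\operatorname*{argmin}_{f\in F}\ \frac1N\sum_{i=1}^N\rho(Y_i-f(X_i))+\lambda\phi(f).\tag{1}$$
Knowing how accurate it is usually requires much more. For convex Lipschitz losses and even convex penalties, Chinot [8], following [1, 9], proved that the choice $\lambda=(r^*)^2/\phi(f^*)$ gives an error of order $r^*$ with exponentially large probability. Here $r^*$ is a fixed point for the Gaussian mean-width of a neighborhood of the oracle $f^*$. It depends on $\phi(f^*)$, on the law of the design and on a local Bernstein constant. The Lepski procedure of [8] adapts to $\phi(f^*)$, but still takes the mean-widths and the Bernstein constant as inputs.

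We ask whether **the complexity can be read off the estimator itself**, for general losses and penalties and with exponential confidence. The natural candidate is
$$\mathrm{df}=\sum_{i=1}^N D_i,\qquad D_i=\frac{\partial\hat f(X_i)}{\partial Y_i}.\tag{2}$$
This quantity only describes the estimator infinitesimally near the observed sample, while a mean-width is a supremum over a class. It is nevertheless sufficient.

**Theorem 1 (Informal).** *Let $Y_i=f^*(X_i)+W_i$, with $f^*\in F$ and i.i.d. log-concave noise centered for the loss. Let $\rho$ be convex and Lipschitz, and let $F$ and $\phi$ be convex. For every design, with probability at least $1-e^{-x}$, the excess risk of $\hat f$ at the design points is at most*
$$\frac43\lambda\phi(f^*)+C\,\frac{\mathrm{df}+x}{N},$$
*where $C$ depends only on the loss and on the law of the noise.*

The quantity (2) goes back to Stein [17]. For least squares with Gaussian noise it controls the risk in expectation; see Meyer and Woodroofe [15]. Bellec and Zhang [5] computed the variance of the error in Stein's formula, also for smooth non-Gaussian densities, which gives polynomial confidence. For robust losses, Bellec [3] and Bellec and Shen [4] use (2) to estimate the out-of-sample error consistently. They require a Gaussian design, a dimension at most proportional to $N$ and a Lipschitz $\rho'$. For the quantile loss, (2) counts the zero residuals. This count appears in classical tuning criteria [12, 13, 20] and in the study of coverage [11]. Empirical local Rademacher complexities [2] are also observable, but they involve suprema over a bounded class.

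For Gaussian noise and the square loss, the change of variables used below is the classical one for monotone shifts [19]. It is related to the Steiner formula for cones [14]. We know of no earlier exponential risk bound in terms of (2) for general convex Lipschitz losses and arbitrary designs.

We work conditionally on $X_1,\dots,X_N$, except in Corollary 2 and Section 4.2. For $v\in\mathbb R^N$, let
$$\Phi(v)=\inf\{N\lambda\phi(f):f\in F,\ (f(X_i))_{i\le N}=v\}.$$

**Assumption 1.** The nonempty class $F$ and the function $\phi:F\to[0,\infty)$ are convex. The function $\Phi$ is lower semicontinuous, and the infimum defining it is attained when finite.

This holds for the elastic net and for the squared norm on a closed convex subset of a Reproducing Kernel Hilbert Space (RKHS). It also holds for $\phi=0$ on a linear space. The fitted vector $\hat v(y)$ minimizes
$$J_y(v)=\sum_i\rho(y_i-v_i)+\Phi(v).$$
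**In case of ties we take the minimizer of smallest Euclidean norm.** Theorem 4 shows that $D_i$ then exists almost everywhere and lies in $[0,1]$.

**Assumption 2.** The loss $\rho$ is convex and Lipschitz, and $\rho(u)\to\infty$ as $|u|\to\infty$. We write $\psi$ for its right derivative and $L=\psi(+\infty)-\psi(-\infty)$.

Examples are:

- the **Huber loss** with parameter $\delta$, for which $L=2\delta$;
- the **quantile loss**, for which $L=1$;
- the **absolute loss** and the loss $\log\cosh$, for which $L=2$.

**Assumption 3.** $Y_i=f^*(X_i)+W_i$, where the $W_i$ are independent, have positive continuous densities $q_i$ on $\mathbb R$, and satisfy $\mathbb E\psi(W_i)=0$.

The law of $W_i$ may depend on $X_i$. We require $f^*\in F$ only when we say so.

The **contributions** of the paper are:

- an exponential bound on the excess risk in terms of $\mathrm{df}$, with an optimal leading constant;
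- a volume inequality for all coercive convex losses, from which our probabilistic bounds follow;
- reverse bounds, which show for the Huber and quantile losses that $\mathrm{df}$ is at most of order $N(r^*)^2$ in the setting of [8];
- rules for choosing $\lambda$ that need no complexity function and no sample splitting.

Section 2 states the main results. Section 3 treats heavy-tailed noise and reverse bounds, and Section 4 contains applications. The proofs are in the appendices.

**Notations.** Let $Q_i$ be the distribution function of $W_i$, and set
$$\kappa_i=\frac{Q_i(1-Q_i)}{q_i},\qquad \Delta(h,w)=\rho(w-h)-\rho(w),\qquad R_i(h)=\mathbb E\Delta(h,W_i)\ge0.$$
The empirical risk is $P_N\ell_f=N^{-1}\sum_i\rho(Y_i-f(X_i))$, and $P_N\mathcal L_f=P_N\ell_f-P_N\ell_{f^*}$. The excess risk for new responses at the design points is
$$\mathcal E_N(f)=\frac1N\sum_iR_i\big(f(X_i)-f^*(X_i)\big).$$
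Finally $h_i=\hat f(X_i)-f^*(X_i)$, and $|\cdot|$ is the Euclidean norm.

## 2. Regularized Empirical Risk Minimization and degrees of freedom

In this section the noise satisfies one further condition.

**Assumption 4.** There is $\sigma>0$ such that $\kappa_i(w)\le\sigma$ for all $i$ and $w$.

Up to a factor 2, the best $\sigma$ for a given law is the inverse of its isoperimetric constant [6]. Every log-concave density satisfies the assumption. For the logistic law of scale $\sigma$, one has $\kappa_i\equiv\sigma$.

**Theorem 2.** *Under Assumptions 1–4, let $0<\varepsilon<1/2$ and $x>0$. With probability at least $1-e^{-x}$,*
$$(1-\varepsilon)\mathcal E_N(\hat f)\le P_N\mathcal L_{\hat f}+\frac{L}{(1-2\varepsilon)N}\sum_i\kappa_i(W_i)D_i+\frac{L\sigma x}{\varepsilon N}.\tag{3}$$
*In particular, for $\varepsilon=1/4$,*
$$\frac34\mathcal E_N(\hat f)\le P_N\mathcal L_{\hat f}+\frac{2L\sigma}{N}(\mathrm{df}+2x).\tag{4}$$

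If $f^*\in F$, then $P_N\mathcal L_{\hat f}\le\lambda(\phi(f^*)-\phi(\hat f))$, and Theorem 1 follows. Inequality (4) has the form that a union bound would give if $\hat f$ had been chosen from a fixed list of $e^{\mathrm{df}}$ functions.

**Remark 1.** As $\varepsilon\to0$, the coefficient of $\mathrm{df}/N$ given by (3) tends to $L\sigma$. This cannot be improved. Take the absolute loss, logistic noise and $\Phi=0$. Then $\mathrm{df}=N$, and $\mathcal E_N(\hat f)-P_N\mathcal L_{\hat f}$ converges almost surely to $\mathbb E|W_1-W_2|=2\sigma=L\sigma$.

We turn to the choice of $\lambda$. Let $(\lambda_j)$ be a countable family, with estimators $\hat f_j$ and degrees of freedom $\mathrm{df}_j$. Fix weights $x_j$ such that $\sum_je^{-x_j}\le1$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and that $f^*\in F$.*

*(a) Under Assumption 4, let $\hat\jmath$ minimize*
$$P_N\ell_{\hat f_j}+\lambda_j\phi(\hat f_j)+\frac{2L\sigma}{N}(\mathrm{df}_j+2x_j).$$
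*With probability at least $1-e^{-x}$,*
$$\frac34\mathcal E_N(\hat f_{\hat\jmath})+\lambda_{\hat\jmath}\phi(\hat f_{\hat\jmath})\le\min_j\Big\{\lambda_j\phi(f^*)+\frac{2L\sigma}N(\mathrm{df}_j+2x_j+2x)\Big\}.$$

*(b) Let $\rho=|\cdot|$ and let the noise be i.i.d. and log-concave. Put $u_j=32(\mathrm{df}_j+2x_j+2x)/N$. Let $\hat\jmath$ minimize $P_N\ell_{\hat f_j}/(1-u_j)$ among the indices with $u_j\le1/2$, if there are any. With probability at least $1-e^{-x}-e^{-N/8}$,*
$$\mathcal E_N(\hat f_{\hat\jmath})\le\frac83\min_{j:\,u_j\le1/2}\big\{\lambda_j\phi(f^*)+\overline W u_j\big\},\qquad \overline W=\frac1N\sum_i|W_i|.$$

The rule in (b) involves no unknown quantity. It is Yuan's criterion [20] with inflated degrees of freedom.

**Sketch of the proof of Theorem 2.** The argument has a deterministic part and a stochastic part. The first is the following inequality, in which the loss need not be Lipschitz.

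**Theorem 4 (Volume inequality).** *Suppose that Assumption 1 holds and that $\rho:\mathbb R\to\mathbb R$ is convex with $\rho(\pm\infty)=\infty$. Then $\hat v_i(y)$ is nondecreasing and $1$-Lipschitz in $y_i$.*

*Let $G_1,\dots,G_N\in C^1(\mathbb R^2)$ satisfy*
$$a_i:=\partial_1G_i>0,\qquad b_i:=\partial_1G_i+\partial_2G_i>0,$$
*and set $\Gamma(y)=(G_i(y_i,\hat v_i(y)))_{i\le N}$. For every continuous probability density $\pi$ on $\prod_iG_i(\mathbb R^2)$,*
$$\int_{\mathbb R^N}\pi(\Gamma(y))\prod_{i=1}^N a_i^{1-D_i}\,b_i^{D_i}\,dy\le1,\tag{5}$$
*where $a_i$ and $b_i$ are evaluated at $(y_i,\hat v_i(y))$.*

For smooth, strongly convex problems, $\Gamma$ is injective and its Jacobian determinant dominates the product in (5). That product is convex in $(D_i)$, so the inequality survives when smoothness is removed.

For the stochastic part, we take for $G_i(\cdot,v)$ the distribution function of $Y_i$ after an exponential tilt by the loss increment at $v$. Then $\prod_i a_i$ produces the Chernoff weight that one would use for a fixed function. The ratios $b_i/a_i$ are bounded below, so the dependence of $\hat f$ on the data costs one constant factor per degree of freedom.

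## 3. Heavy-tailed noise and reverse bounds

Inequality (4) cannot hold for all classes without exponential tails. For $N=1$, $\Phi=0$ and the absolute loss, it implies $|W_1|\le C(1+x)$ with probability $1-e^{-x}$. A local version holds with no tail condition for the following losses, which include the Huber and quantile losses.

**Assumption 5.** For some $\delta\ge0$, the loss $\rho$ is affine on $(-\infty,-\delta]$ and on $[\delta,\infty)$.

**Theorem 5.** *Under Assumptions 1–3 and 5, let $H>0$. Suppose that $\kappa_i(w)\le\sigma$ for all $i$ and all $|w|\le H+\delta$. With probability at least $1-e^{-x}$, the condition $\max_i|h_i|<H$ implies (3). The same is true of (4).*

**Corollary 1.** *Under the same four assumptions, let the noise be standard Cauchy, and put $\hat H=\max(1,|h_1|,\dots,|h_N|)$. With probability at least $1-e^{-x}$,*
$$\frac34\mathcal E_N(\hat f)\le P_N\mathcal L_{\hat f}+\frac{2L}N\sum_i(1+\delta+|h_i|)D_i+\frac{4L(1+\delta+2\hat H)}N\big(x+2\log\log_2(4\hat H)\big).$$

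These bounds are useful only if $\mathrm{df}$ is not too large. The volume inequality also controls it from above.

**Theorem 6.** *(a) Let $\rho$ and $\Phi$ be as in Theorem 4. Let $W=(W_i)$ have any positive continuous joint density $q$, and write $h=(h_i)$. For all $t>-1$,*
$$\mathbb E\Big[(1+t)^{\mathrm{df}}\,\frac{q(W+th)}{q(W)}\Big]\le1.$$

*(b) Under Assumptions 1–3 and 5, let the $W_i$ be identically distributed. With probability at least $1-e^{-x}$,*
$$\mathrm{df}\le C\big(N\mathcal E_N(\hat f)+N\max(0,-P_N\mathcal L_{\hat f})+x\big),$$
*where $C$ depends only on $\rho$ and on the law of $W_1$.*

Suppose that both (4) and (b) apply, and that $P_N\mathcal L_{\hat f}\le0$, as happens for $\phi=0$ and $f^*\in F$. Then $\mathrm{df}$ and the gap $N(\mathcal E_N(\hat f)-P_N\mathcal L_{\hat f})$ are equivalent, up to constant factors and an additive term of order $x$.

**Remark 2.** For standard Gaussian noise, apply (a) to $\pm t$ with $0<t\le1/2$. With probability at least $1-2e^{-x}$,
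$$|\langle W,h\rangle-\mathrm{df}|\le t\big(\mathrm{df}+|h|^2/2\big)+x/t.$$
This is an exponential counterpart of the variance formula of [5]. It holds for every coercive convex training loss.

We can now compare $\mathrm{df}$ with the Gaussian mean-width $\mathsf w$.

**Corollary 2.** *In the setting of Theorem 6(b), let the $X_i$ be i.i.d. with law $\mu$ and independent of the noise. Let $\mathcal B\ni f^*$ be a fixed set within $L_2(\mu)$-distance $r$ of $f^*$. Suppose that $\|f-g\|_{\psi_2}\le B\|f-g\|_{L_2(\mu)}$ on $\mathcal B$. With probability at least $1-5e^{-x}$, if $\hat f\in\mathcal B$ then*
$$\mathrm{df}\le C\big(Nr^2+B\sqrt N(\mathsf w(\mathcal B)+r\sqrt x)+x\big).$$

For $\lambda$ between $(r^*)^2/\phi(f^*)$ and twice this value, Theorem 2 of [8] places $\hat f$ in a set with $r\lesssim r^*$ and $\mathsf w(\mathcal B)\lesssim\sqrt N(r^*)^2$. Corollary 2 then gives $\mathrm{df}\lesssim N(r^*)^2+x$, with constants depending also on $B$ and on the Bernstein constant. On a dyadic grid, Theorem 3(a) therefore attains $\mathcal E_N\lesssim(r^*)^2+(x_j+x)/N$ without knowing $r^*$.

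## 4. Applications

To use these results, one needs to:

- bound $\kappa_i$, globally or on the range of the errors;
- compute or bound $\mathrm{df}$;
- compare empirical and population norms, if a bound in $L_2(\mu)$ is wanted.

Only the last step requires a random design.

### 4.1 Application to linear models and the elastic net

Let $\mathbf X$ be any $N\times d$ design matrix, and let $f^*=\langle t^*,\cdot\rangle$.

**Theorem 7.** *Under Assumptions 2–4, each of the following holds with probability at least $1-e^{-x}$.*

*(a) The unpenalized linear M-estimator satisfies*
$$\mathcal E_N(\hat f)\le\frac{8L\sigma}{3N}(d+2x).$$

*(b) Take the Huber loss, $\lambda>0$ and $\phi(t)=(1-\alpha)\|t\|_1+\alpha\|t\|_2^2$ with $0<\alpha\le1$. Let $\mathbf Z$ be the submatrix of $\mathbf X$ whose rows have absolute residual at most $\delta$ and whose columns are in the support of $\hat t$. Then*
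$$\mathrm{df}=\operatorname{tr}\big[\mathbf Z(\mathbf Z^\top\mathbf Z+2N\lambda\alpha I)^{-1}\mathbf Z^\top\big]\le\|\hat t\|_0$$
*and*
$$\frac34\mathcal E_N(\hat f)\le\lambda\big(\phi(t^*)-\phi(\hat t)\big)+\frac{4\delta\sigma}N(\mathrm{df}+2x).$$

The trace formula is known [3]. The risk bounds require no condition on leverage or restricted eigenvalues, and contain no factor $\log N$ or $\log d$.

### 4.2 Application to RKHS

Let $\mathcal H_K$ be a separable RKHS with $\sup_zK(z,z)\le1$, and let the $X_i$ be i.i.d. with an arbitrary law $\mu$. Write $T_K$ for the integral operator of $K$, and $\mathcal N(\lambda)=\operatorname{tr}[T_K(T_K+\lambda)^{-1}]$. We take
$$F=\{f\in\mathcal H_K:\sup|f|\le M\},\qquad \phi=\|\cdot\|_{\mathcal H_K}^2.$$
For $x\ge1$, apply the rule of Theorem 3(a) with
$$\lambda_j=9\cdot2^j\,\frac{x+\log N}N,\qquad x_j=2\log(j+2)\quad(j\ge0),\qquad\sigma=2M+\delta+2.$$

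**Theorem 8.** *Let $f^*\in F$, and let the noise be i.i.d. standard Cauchy and independent of the design. Let $\rho$ be even and satisfy Assumptions 2 and 5. For each $j$, with probability at least $1-4e^{-x}$,*
$$\|\hat f_{\hat\jmath}-f^*\|_{L_2(\mu)}^2\le C\Big(\lambda_j\|f^*\|_{\mathcal H_K}^2+\frac{\mathcal N(\lambda_j)+x_j+x}N\Big),$$
*where $C$ depends only on $\rho$ and $M$.*

Suppose that the eigenvalues of $T_K$ are $O(k^{-1/p})$ with $0<p<1$, so that $\mathcal N(\lambda)\lesssim\lambda^{-p}$. For $\|f^*\|_{\mathcal H_K}\ge1$, the best $j$ gives a bound of order
$$\|f^*\|_{\mathcal H_K}^{2p/(1+p)}N^{-1/(1+p)}+\|f^*\|_{\mathcal H_K}^2\frac{x+\log N}N.$$
This is the rate in $N$ of [8, Theorem 10], whose tuning uses $p$ and $\|f^*\|_{\mathcal H_K}$. Our rule uses neither, but it needs the bound $M$. Adaptation of this kind is usually obtained with a validation sample [18].

## 5. Conclusion

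For regression with convex Lipschitz losses, the observed degrees of freedom can replace the complexity fixed point in an exponential risk bound. This holds for every convex penalty and every design.

The general bounds concern the risk at the design points, and we transferred them to $L_2(\mu)$ only for kernel methods. The argument needs continuous responses, so it does not cover classification. It also leaves open adversarial outliers, minmax median-of-means estimators, and uniformity over a continuum of values of $\lambda$.

## Appendix A. Proof of Theorem 4

Fix $(G_i)$ and $\pi$. Call a Borel map $v:\mathbb R^N\to\mathbb R^N$ *admissible* if each $v_i$ is nondecreasing and $1$-Lipschitz in $y_i$, and if (5) holds for $v$ with $D_i=\partial v_i/\partial y_i$.

**Step 1: smooth problems.** Suppose that $\rho$ and $\Phi$ are $C^2$, with $\nabla^2\Phi\succeq\eta I$ for some $\eta>0$. The minimizer $v=v(y)$ solves $\nabla\Phi(v)=(\rho'(r_i))_i$, where $r=y-v$. By the implicit function theorem it is $C^1$, with Jacobian matrix
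$$V=(A+\Lambda)^{-1}\Lambda,\qquad A=\nabla^2\Phi(v),\quad\Lambda=\operatorname{diag}(\rho''(r_i)).$$

The map $\Gamma$ is injective. Indeed, the function $(r_i,v_i)\mapsto G_i(r_i+v_i,v_i)$ has positive partial derivatives $a_i$ and $b_i$. Hence $\Gamma(y)=\Gamma(y')$ forces $(r_i-r_i')(v_i-v_i')\le0$ for all $i$. It follows that
$$\eta|v-v'|^2\le\langle\nabla\Phi(v)-\nabla\Phi(v'),v-v'\rangle=\sum_i(\rho'(r_i)-\rho'(r_i'))(v_i-v_i')\le0.$$
Thus $v=v'$, and then $y=y'$ because $a_i>0$.

Let $c_i=b_i/a_i$ and $\mathsf C=\operatorname{diag}(c_i)$. The Jacobian matrix of $\Gamma$ is $\operatorname{diag}(a_i)\,(I+(\mathsf C-I)V)$. Sylvester's identity and the expansion in principal minors give
$$\det(I+(\mathsf C-I)V)=\frac{\det(A+\Lambda\mathsf C)}{\det(A+\Lambda)}=\sum_{S\subset\{1,\dots,N\}}\omega_S\prod_{i\in S}c_i,$$
where
$$\omega_S=\frac{\det(A_{S^c,S^c})\prod_{i\in S}\Lambda_{ii}}{\det(A+\Lambda)}\ge0.$$
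This is a polynomial identity in $(c_i)$. Its value at $\mathsf C=I$ shows that $\sum_S\omega_S=1$. Its derivative in $c_i$ there shows that $\sum_{S\ni i}\omega_S=V_{ii}=D_i$, so $D_i\in[0,1]$. The arithmetic–geometric mean inequality now gives
$$\det\nabla\Gamma\ge\prod_ia_ic_i^{D_i}.$$
Since $\Gamma$ is injective, $\int\pi(\Gamma)\det\nabla\Gamma\le1$. Hence $v$ is admissible.

**Step 2: pointwise limits of admissible maps are admissible.** Let $v^n\to v$ pointwise. Monotonicity and the Lipschitz property pass to the limit.

The integrals of $D_i^n$ over segments parallel to the $i$-th axis converge to those of $D_i$. By dominated convergence, so do the integrals over boxes. Since $0\le D_i^n\le1$, we get $D_i^n\to D_i$ weakly-$*$ in $L_\infty(\mathbb R^N)$.

Write the integrand of (5) for $v^n$ as $u_ne^{z_n}$, where $u_n=\pi(\Gamma)\prod_ia_i$ and $z_n=\sum_iD_i^n\log c_i$. Define $u$ and $z$ in the same way for $v$. The sets
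$$E_k=\{y:|y|\le k,\ \sup_n|v^n(y)|\le k\}$$
increase to $\mathbb R^N$. On $E_k$, the functions $u_n$ and $\log c_i(y_i,v_i^n(y))$ are uniformly bounded and converge pointwise. Therefore
$$1\ge\int_{E_k}u_ne^{z_n}\ge\int_{E_k}u_ne^{z}(1+z_n-z)\longrightarrow\int_{E_k}ue^z.$$
Letting $k\to\infty$ proves the claim.

**Step 3: approximation.** Let $v^\eta(y)$ be the unique minimizer of $J_y(v)+\eta|v|^2$.

First suppose that $\Phi$ is finite. Mollify $\rho$ and $\Phi$ with compactly supported kernels. The objectives converge locally uniformly, and the quadratic term keeps their minimizers bounded. These minimizers thus converge to $v^\eta(y)$, and $v^\eta$ is admissible by Steps 1 and 2.

For general $\Phi$, use its Moreau envelopes $\Phi_k\uparrow\Phi$, which are finite and convex. The corresponding minimizers are bounded. At any of their limit points, each approximate objective is at most $\min(J_y+\eta|\cdot|^2)$. By monotone convergence the limit point is $v^\eta(y)$, so $v^\eta$ is again admissible.

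Finally, $|v^\eta|\le|\hat v|$ and $J_y(v^\eta)\le J_y(\hat v)+\eta|\hat v|^2$. Lower semicontinuity and the minimal-norm rule give $v^\eta(y)\to\hat v(y)$ as $\eta\to0$. Step 2 concludes the proof. ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1 Exponential tilting

Assume only Assumptions 1–3. For $\theta\in\mathbb R$, define
$$Z_i(h)=\mathbb Ee^{-\theta\Delta(h,W_i)},\qquad q_i^h(w)=\frac{e^{-\theta\Delta(h,w)}q_i(w)}{Z_i(h)},\qquad G_i(w,h)=\int_{-\infty}^wq_i^h.$$
The function $\psi$ is bounded and continuous outside a countable set. By dominated convergence, $G_i$ is $C^1$, with
$$\partial_wG_i=q_i^h(w),\qquad\partial_hG_i=-\theta k_i(w,h)\,q_i^h(w).$$
Here
$$k_i(w,h)=\frac{G_i(1-G_i)}{q_i^h(w)}\Big(\mathbb E^h[\psi(W-h)\mid W>w]-\mathbb E^h[\psi(W-h)\mid W\le w]\Big),$$
and $\mathbb E^h$ refers to the density $q_i^h$. The difference of conditional expectations lies in $(0,L]$, because $\psi$ is nondecreasing and nonconstant. In particular, $k_i$ is positive and continuous.

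Suppose that $\theta k_i<1$ everywhere. Apply Theorem 4 to these functions, with both arguments translated by $f^*(X_i)$, and with $\pi=1$ on $(0,1)^N$. This gives
$$\mathbb E\prod_i\frac{e^{-\theta\Delta(h_i,W_i)}}{Z_i(h_i)}\big(1-\theta k_i(W_i,h_i)\big)^{D_i}\le1.\tag{6}$$

### B.2 Proof of Theorem 2

Take $\theta=\varepsilon/(L\sigma)$. The function $w\mapsto\Delta(h,w)$ has derivative $\psi(w-h)-\psi(w)$ almost everywhere, so it is monotone and $L$-Lipschitz. Lemma 1 gives
$$\theta k_i(w,h)\le\frac{\theta L\kappa_i(w)}{1-\varepsilon}\le\frac\varepsilon{1-\varepsilon}<1.$$
Using $-\log(1-z)\le z/(1-z)$, we obtain
$$\log(1-\theta k_i(w,h))\ge-\frac{\theta L\kappa_i(w)}{1-2\varepsilon}.$$
Lemma 2 gives $-\log Z_i(h)\ge\theta(1-\varepsilon)R_i(h)$. Substituting both bounds in (6) yields
$$\mathbb E\exp\Big\{\theta\Big((1-\varepsilon)N\mathcal E_N(\hat f)-NP_N\mathcal L_{\hat f}-\frac L{1-2\varepsilon}\sum_i\kappa_i(W_i)D_i\Big)\Big\}\le1.$$
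Markov's inequality gives (3). ∎

### B.3 Proof of Theorem 3

(a) By a union bound, with probability $1-e^{-x}$, inequality (4) holds for all $j$ with $x+x_j$ in place of $x$. Apply it to $\hat\jmath$ and add $\lambda_{\hat\jmath}\phi(\hat f_{\hat\jmath})$ to both sides. The result follows from the definition of $\hat\jmath$ and from $P_N\mathcal L_{\hat f_j}+\lambda_j\phi(\hat f_j)\le\lambda_j\phi(f^*)$.

(b) The noise has median $0$. The function $I=q\circ Q^{-1}$ is nonnegative and concave, since its derivative is $(\log q)'\circ Q^{-1}$. Hence
$$2q(0)\min(u,1-u)\le I(u)\le2q(0).$$
The lower bound gives Assumption 4 with $\sigma=1/(2q(0))$. The upper bound gives $|W_i|\ge\sigma|Q(W_i)-1/2|$. By Hoeffding's inequality, $\overline W\ge\sigma/8$ with probability at least $1-e^{-N/8}$.

On this event and the event of (a), every $j$ satisfies
$$(1-u_j)\overline W+\tfrac34\mathcal E_N(\hat f_j)\le P_N\ell_{\hat f_j}\le\overline W+\lambda_j\phi(f^*).$$
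For every $j$ with $u_j\le1/2$, the definition of $\hat\jmath$ then gives
$$\tfrac34\mathcal E_N(\hat f_{\hat\jmath})\le\frac{\overline W+\lambda_j\phi(f^*)}{1-u_j}-\overline W\le2\big(\lambda_j\phi(f^*)+\overline Wu_j\big).\qquad∎$$

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 5

We replace the tails of the noise by lighter ones. The function $\log(Q_i/(1-Q_i))$ has derivative $1/\kappa_i$. Keep it on the window $[-H-\delta,H+\delta]$, and extend it affinely on both sides as a $C^1$ function. This defines a distribution function $\tilde Q_i$ that satisfies Assumption 4.

The map $T_i=\tilde Q_i^{-1}\circ Q_i$ is an increasing $C^1$ diffeomorphism, equal to the identity on the window. By Assumption 5,
$$\psi(T_iw)=\psi(w),\qquad\Delta(h,T_iw)=\Delta(h,w)\quad\text{for }|h|\le H.$$
Thus the noise $(T_iW_i)$ satisfies Assumption 3 and has the same functions $R_i$ on $[-H,H]$.

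View $h$ and $D_i$ as functions of the noise vector $w$, and let $E=\{w:\max_i|h_i(w)|<H\}$. Lemma 3 gives $h(Tw)=h(w)$ on $E$. Two locally Lipschitz functions of one variable have equal derivatives almost everywhere on the set where they agree. Hence
$$D_i(w)=D_i(Tw)\,T_i'(w_i)\quad\text{almost everywhere on }E.$$
If $w_i$ is in the window, then $T_i'(w_i)=1$. Otherwise both $D_i(w)$ and $D_i(Tw)$ vanish, by Lemma 3.

So, almost everywhere on $E$, each term of (3) and (4) is the same for $w$ and for $Tw$. It remains to apply Theorem 2 to the modified noise. ∎

### C.2 Proof of Corollary 1

Put $\vartheta=\pi/2-\arctan|w|\in(0,\pi/2]$. Since $\sin\vartheta\ge\vartheta-\vartheta^3/6\ge\vartheta(1-\vartheta/\pi)$,
$$\kappa(w)=\frac{\vartheta(1-\vartheta/\pi)}{\sin^2\vartheta}\le\frac1{\sin\vartheta}=\sqrt{1+w^2}\le1+|w|.$$
For each $k\ge1$, apply Theorem 5 with $H=2^k$, $\sigma=1+\delta+2^k$, $\varepsilon=1/4$ and $x+2\log(k+1)$ in place of $x$. Take a union bound, and use the index $k$ for which $\hat H<2^k\le2\hat H$. By Lemma 3, $D_i\ne0$ implies $|W_i|\le\delta+|h_i|$. ∎

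### C.3 Proof of Theorem 6

(a) Use Theorem 4 with $\pi=q$ and
$$G_i(y,v)=y-f^*(X_i)+t\,(v-f^*(X_i)).$$
Then $a_i=1$ and $b_i=1+t$.

(b) We drop the index on $q$, $R$, $Z$ and $k$. By formula (8) below, $R''(h)=\int q(s+h)\,\nu(ds)$, where $\nu$ is supported on $[-\delta,\delta]$. So $R''$ is positive and continuous. Since $R$ is convex and Lipschitz with $R(0)=R'(0)=0$,
$$c\min(h^2,|h|)\le R(h)\le Ch^2.\tag{7}$$

Use (6) with $\theta=-1$. The function $\Delta(h,\cdot)$ takes its values in an interval of length $L|h|$. Hoeffding's lemma and (7) give
$$\log Z(h)\le R(h)+\min(L^2h^2/8,\,L|h|)\le CR(h).$$
By Markov's inequality, with probability at least $1-e^{-x}$,
$$\sum_iD_i\log(1+k(W_i,h_i))\le CN\mathcal E_N(\hat f)-NP_N\mathcal L_{\hat f}+x.$$
The function $\log(1+k)$ is positive, and is bounded below by some $c_0>0$ on the compact set $\{|h|\le1,\ |w-h|\le\delta\}$. By Lemma 3, the left side is at least $c_0\sum_{i:|h_i|\le1}D_i$. By (7), there are at most $N\mathcal E_N(\hat f)/c$ other indices, and each has $D_i\le1$. ∎

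### C.4 Proof of Corollary 2

We use the chaining bound of [1], restated as Lemma 2 in [8]. For any loss that is $L$-Lipschitz in the prediction, with probability at least $1-2e^{-x}$,
$$\sup_{f\in\mathcal B}|(P-P_N)(\ell_f-\ell_{f^*})|\le CLB\,\frac{\mathsf w(\mathcal B)+r\sqrt x}{\sqrt N}.$$
Apply it to the losses $\rho(Y-f(X))$ and $R(f(X)-f^*(X))$. In both cases the population excess risk is $\mathbb ER(f(X)-f^*(X))$, which lies in $[0,Cr^2]$ by (7). This bounds $\mathcal E_N(f)$ and $-P_N\mathcal L_f$ uniformly on $\mathcal B$. Theorem 6(b) concludes the proof. ∎

## Appendix D. Proofs of Theorems 7 and 8

### D.1 Proof of Theorem 7

By (4), it suffices to prove the statements about $\mathrm{df}$.

(a) Let the columns of $U$ be an orthonormal basis of the range of $\mathbf X$. Minimize over this range, with a mollified loss and the added term $\eta|v|^2$. The Jacobian matrix of the fit is $U(U^\top\Lambda U+2\eta I)^{-1}U^\top\Lambda$, whose trace is at most $d$. As in Appendix A, the fits converge pointwise when we remove first the mollification and then $\eta$, and the $D_i$ converge weakly-$*$. Hence $\mathrm{df}\le d$ almost everywhere.

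(b) Fix the support $S$ and the signs of $\hat t$, the set $\mathcal I$ of residuals in $[-\delta,\delta]$, and the signs of the other residuals. This splits the response space into finitely many sets. On each of them, the first-order condition reads
$$\hat t_S=(\mathbf Z^\top\mathbf Z+2N\lambda\alpha I)^{-1}(\mathbf Z^\top y_{\mathcal I}+\text{constant}).$$
Differentiating gives the trace formula almost everywhere. ∎

### D.2 Proof of Theorem 8

Write $\|g\|_\lambda^2=\|g\|_{L_2(\mu)}^2+\lambda\|g\|_{\mathcal H_K}^2$. We intersect four events, each of probability at least $1-e^{-x}$.

**First event.** By Theorem 5 with $H=2M+1$, inequality (4) holds for every $\hat f_k$, with $x+x_k$ in place of $x$. The conclusion of Theorem 3(a) follows as before. By (7), $R(h)\ge ch^2$ for $|h|\le2M$. Let $h_i=(\hat f_j-f^*)(X_i)$ and
$$S=\sum_ih_i^2+N\lambda_j\big(\|\hat f_j\|_{\mathcal H_K}^2+\|f^*\|_{\mathcal H_K}^2\big),\qquad\beta=N\lambda_j\|f^*\|_{\mathcal H_K}^2+x_j+x.$$
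For some $C_1=C_1(\rho,M)\ge1$, both $S$ and
$$\tilde S=\sum_i(\hat f_{\hat\jmath}-f^*)^2(X_i)+N\lambda_{\hat\jmath}\|\hat f_{\hat\jmath}\|_{\mathcal H_K}^2$$
are then at most $C_1(\beta+\mathrm{df}_j)$.

**Second event.** Lemma 3.6 of [16] gives, for $\lambda=\lambda_0=9(x+\log N)/N$,
$$\|g\|_\lambda^2\le2\Big(\frac1N\sum_ig^2(X_i)+\lambda\|g\|_{\mathcal H_K}^2\Big)\quad\text{for all }g\in\mathcal H_K.$$
That lemma assumes $\lambda_0\le\|T_K\|$; otherwise the inequality is trivial. The inequality extends to every $\lambda\ge\lambda_0$. In particular, $N\|\hat f_j-f^*\|_{\lambda_j}^2\le4S$.

**Third event.** The variables $\xi_i=2W_i/(1+W_i^2)$ are centered and bounded by $1$. Let
$$\Xi=\sup_{\|g\|_{\lambda_j}\le1}\Big|\sum_i\xi_ig(X_i)\Big|.$$
This is the norm of a sum of independent centered vectors in a Hilbert space, so $\mathbb E\Xi^2\le N\mathcal N(\lambda_j)$. The summands $\xi_ig(X_i)$ have variance at most $1$ and are bounded by $\lambda_j^{-1/2}\le\sqrt{N/x}$. Bousquet's inequality [7] gives
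$$\Xi\le2\mathbb E\Xi+\sqrt{2Nx}+\tfrac43x\lambda_j^{-1/2}\le C\sqrt{N(\mathcal N(\lambda_j)+x)}.$$
Consequently, $\sum_i\xi_ih_i\le C\sqrt{S(\mathcal N(\lambda_j)+x)}$.

**Fourth event.** Apply Theorem 6(a) to $\hat f_j$ with $t=1/(8C_1)$. The second derivative of $\log(1+w^2)$ is at most $2$, so Markov's inequality gives
$$\frac t2\,\mathrm{df}_j\le\mathrm{df}_j\log(1+t)\le t\sum_i\xi_ih_i+t^2\sum_ih_i^2+x.$$

On the intersection of the four events,
$$\mathrm{df}_j\le4tS+\frac Ct(\mathcal N(\lambda_j)+x)\le\frac12(\beta+\mathrm{df}_j)+\frac Ct(\mathcal N(\lambda_j)+x).$$
Thus $\mathrm{df}_j$, and therefore $\tilde S$, is at most $C(\beta+\mathcal N(\lambda_j))$. Since $\lambda_0\le\min(\lambda_j,\lambda_{\hat\jmath})$, the second event gives
$$N\|\hat f_{\hat\jmath}-f^*\|_{L_2(\mu)}^2\le4(\tilde S+\beta).\qquad∎$$

## Appendix E. Supplementary lemmas

In Lemmas 1 and 2, $W$ has a positive continuous density $q$, with $\kappa=Q(1-Q)/q\le\sigma$, and $0<\varepsilon<1$.

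For a tilted density $\tilde q\propto e^gq$ and a point $w$, put
$$m_-=\int_{-\infty}^we^{g(z)-g(w)}q(z)\,dz,\qquad m_+=\int_w^\infty e^{g(z)-g(w)}q(z)\,dz.$$
The tilted density and its ratio $\tilde\kappa$ then satisfy
$$\tilde q(w)=\frac{q(w)}{m_-+m_+},\qquad\frac1{\tilde\kappa(w)}=q(w)\Big(\frac1{m_-}+\frac1{m_+}\Big).$$

**Lemma 1.** *If $g$ is bounded, monotone and $(\varepsilon/\sigma)$-Lipschitz, then $\tilde\kappa\le\kappa/(1-\varepsilon)$.*

*Proof.* By reflection, we may assume that $g$ is nonincreasing. With $u=Q(w)$, this gives $m_+\le1-u$. On $(-\infty,w]$ we have $(\log Q)'\ge(1-u)/\sigma$. Hence, for $z<w$,
$$e^{g(z)-g(w)}\le(u/Q(z))^b,\qquad b=\frac\varepsilon{1-u}.$$
If $b<1$, integration gives $1/m_-\ge(1-b)/u$. This inequality is trivial if $b\ge1$. Therefore
$$\frac1{m_-}+\frac1{m_+}\ge\frac{1-b}u+\frac1{1-u}=\frac{1-\varepsilon}{u(1-u)}.\qquad∎$$

The next lemma is a central condition in the sense of [10]. It plays the role of the Bernstein assumption of [8].

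**Lemma 2.** *Let $\rho$ satisfy Assumption 2, let $\mathbb E\psi(W)=0$, and let $\theta=\varepsilon/(L\sigma)$. For all $h\in\mathbb R$,*
$$\log\mathbb Ee^{-\theta\Delta(h,W)}\le-\theta(1-\varepsilon)R(h).$$

*Proof.* Let $\nu=d\psi$, a measure of mass $L$. Then $\psi(u)=\psi(\infty)-\int\mathbf 1\{u<s\}\,\nu(ds)$, and the centering gives $\psi(\infty)=\int Q\,d\nu$. Consequently,
$$\Delta(h,w)=\int\Delta_s(h,w)\,\nu(ds),\qquad\Delta_s(h,w)=\int_s^{s+h}\big(\mathbf 1\{w<z\}-Q(s)\big)\,dz.\tag{8}$$
This representation does not use the bound on $\kappa$.

Put $\gamma=\theta L=\varepsilon/\sigma$, $R_s(h)=\mathbb E\Delta_s(h,W)$ and
$$a(h)=-\gamma^{-1}\log\mathbb Ee^{-\gamma\Delta_s(h,W)}.$$
By Hölder's inequality with the probability measure $\nu/L$, it suffices to prove $a\ge(1-\varepsilon)R_s$ for each $s$.

Let $\tilde q$ be the density tilted by $g=-\gamma\Delta_s(h,\cdot)$, and let $P(h)$ be its mass on $(-\infty,s+h)$. Differentiation gives $a'=P-Q(s)$ and
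$$a''(h)=\tilde q(s+h)-\gamma P(h)(1-P(h))=\tilde q(s+h)\big(1-\gamma\tilde\kappa(s+h)\big).$$
For either sign of $h$, the function $g$ is maximal at $w=s+h$. At this point $m_-\le Q(w)$ and $m_+\le1-Q(w)$. It follows that $\tilde q(w)\ge q(w)$ and $\tilde\kappa(w)\le\kappa(w)\le\sigma$. Hence
$$a''(h)\ge(1-\varepsilon)q(s+h)=(1-\varepsilon)R_s''(h).$$
Both $a$ and $R_s$ vanish at $0$ together with their derivatives, which proves the claim. ∎

**Lemma 3.** *Suppose that $\sum_i\rho(y_i-v_i)-\sum_i\rho(y_i'-v_i)$ is constant for $v$ in a neighborhood of $\hat v(y)$. Then $\hat v(y')=\hat v(y)$. In particular, under Assumption 5, $D_i=0$ whenever $|y_i-\hat v_i(y)|>\delta$.*

*Proof.* The point $\hat v(y)$ is a local minimizer of the convex function $J_{y'}$, hence a global one. The two sets of minimizers agree near this point. A point of a convex set whose norm is locally minimal has minimal norm in that set. This proves the first statement. For the second, apply the first to a small change of $y_i$. ∎
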